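# The Price of Block Selection in Projective Splitting: Lower Bounds for Every Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-iterative projective splitting processes only some operators at each iteration, and Johnstone and Eckstein proposed a greedy heuristic for choosing them. This work bounds what any selection rule can achieve, even one that knows the entire problem. For any fixed primal-dual weight and stepsize, we construct families of linear monotone problems with $m$ selectable operators. On these problems, every rule that selects one operator per iteration, with exact projections and no delays, asymptotically needs at least $(m+1)^2/4$ times as many iterations as processing all operators. This holds for forward and for backward steps, and cyclic order attains the constant. If delays up to $D$ are allowed, the best factor on the same problems is of order $m+m^3/(m+D)$, so deliberately outdated information helps. We also give a sum of $m$ functions, each $L$-smooth and $\mu$-strongly convex, on which every rule needs $\Omega(mL/\mu)$ forward steps if the stepsizes are at most $1/L$ and the primal-dual weight is at most $\mu L$.

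## 1 Introduction

Let $T_1,\dots,T_n$ be maximal monotone operators on real Hilbert spaces $\mathcal H_1,\dots,\mathcal H_n$. Put $m=n-1$ and $\mathcal H_0=\mathcal H_n$, and let $G_i:\mathcal H_0\to\mathcal H_i$ be bounded and linear. We study the inclusion
$$0\in\sum_{i=1}^{m}G_i^*T_i(G_iz)+T_n(z).\tag{1}$$

Projective splitting, introduced by Eckstein and Svaiter [5], stores one point on the graph of each operator. From these points it builds a halfspace containing the primal-dual solutions, and it projects the iterate onto that halfspace. Combettes and Eckstein [2] showed that an iteration may refresh only some of the points, and may use outdated iterates to do so; see also [4].

Johnstone and Eckstein [7] added forward steps and raised the question of which operators to process. They observed that one would like the next step to be as long as possible, and proposed a greedy heuristic based on a proxy for its length. In their experiments it outperformed cyclic order, random order, and the processing of all operators. We ask how much a better rule could gain in the worst case.

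The rates of Machado [10] and of Johnstone and Eckstein [8] assume that every operator is processed at every iteration, and [8] leaves the block-iterative case open. Oracle lower bounds for finite sums [12, 13] apply to whole classes of methods, so they do not separate two modes of one algorithm. The closest result in spirit is the quadratic gap of Sun and Ye [11] for cyclic coordinate descent. That gap disappears when the order is randomized. The gap established here persists for every order.

### 1.1 Intuition: basic idea

Suppose that $T_1,\dots,T_m$ are identical and nearly constant, so that the iterate travels almost along a line. Processing an operator places its stored point one unit ahead of the iterate. The projection then moves the iterate to the centroid of the stored points. Processing all operators therefore gives steps of length $1$.

If the line is in fact a large circle around the solution, the steps are almost tangent to it. Progress toward the solution is then the sum of the *squared* step lengths $h_k^2$.

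A rule that processes one operator at a time can produce a long step by leaving one point far behind and then refreshing it. While it waits, however, that point holds back the centroid. The two effects cancel: for every order, up to a bounded remainder,
$$\sum_k h_k^2=\frac{2}{m+1}\sum_k h_k.$$
By the Cauchy–Schwarz inequality, the average progress per iteration is at most $4/(m+1)^2$.

Two ingredients of this argument are known. Slow planar rotations are the worst case for the proximal point method [6]. Bounding the area under a sawtooth of "ages" is standard in broadcast scheduling [1, 9]. The new step is to link those ages to the decrease in distance produced by the projection.

### 1.2 Summary of Contributions

Suppose that at most $b$ of the first $m$ operators are processed per iteration, and let $P=m/b$.

- Theorem 1 bounds the slowdown of every rule on two families of linear problems. It covers variable stepsizes, relaxation, and bounded delays. With a constant stepsize, exact projections and no delays, the asymptotic factor is $(P+1)^2/4$. For $b=1$, this means about $m/4$ times as many operator evaluations.
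- Theorem 2 shows, for integer $P$, that this constant is attained on these families. For exact projections it also shows that the dependence on the delay bound has the right order.
- Theorem 3 shows that cyclic order is worst-case optimal up to an absolute constant. It assumes backward steps, unit parameters, normalized $G_i$, no delays, integer $P$, and a long horizon.
- Theorem 4 shows that no rule achieves the complexity of variance-reduced methods on finite sums when the stepsizes are at most $1/L$ and the primal-dual weight is at most $\mu L$.

In Theorem 1, the primal-dual weight and the parameter bounds are fixed before the problem is chosen. We make no claim about retuning them for each problem. Since these are worst-case results, they do not conflict with the experiments in [7].

## 2 Mathematical Preliminaries

### 2.1 Notation

We call $1,\dots,m$ the *blocks*. A bar over an indexed family denotes its average over the blocks, and $[t]_+=\max\{t,0\}$. The rotation of $\mathbb R^2$ by a right angle is $J$.

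For $p=(z,w)$ with $w=(w_1,\dots,w_m)$ and a weight $\gamma>0$, put
$$\|p\|_\gamma^2=\gamma\|z\|^2+\|w\|^2,\qquad G_n=I,\qquad w_n=-\sum_{i\le m}G_i^*w_i.$$
The Kuhn–Tucker set $\mathcal S$ consists of those $p$ with $w_i\in T_iG_iz$ for all $i\le n$.

### 2.2 The Algorithm

We recall Algorithm 2 of [7], with exact resolvents. Iteration $k$ selects $I_k\subseteq\{1,\dots,n\}$. For each $i\in I_k$ it selects a stepsize $\rho$ and an index $l=d(i,k)\le k$, and computes $(x_i^k,y_i^k)$ in one of two ways:
$$\begin{aligned}
&\text{backward:}&& x_i^k+\rho y_i^k=G_iz^l+\rho w_i^l, && y_i^k\in T_ix_i^k;\\
&\text{forward:}&& x_i^k=G_iz^l-\rho(T_iG_iz^l-w_i^l), && y_i^k=T_ix_i^k.
\end{aligned}$$
The other pairs keep their previous values. The iteration then forms
$$u_i^k=x_i^k-G_ix_n^k\quad(i\le m),\qquad v^k=\sum_{i\le n}G_i^*y_i^k,\qquad \pi_k=\|u^k\|^2+\gamma^{-1}\|v^k\|^2,$$
$$\phi_k=\sum_{i\le n}\langle G_iz^k-x_i^k,y_i^k-w_i^k\rangle=\langle z^k,v^k\rangle+\langle w^k,u^k\rangle-\sum_{i\le n}\langle x_i^k,y_i^k\rangle.\tag{2}$$
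The number $\pi_k$ is the squared Kuhn–Tucker residual of the stored pairs, and the method stops if it vanishes. Otherwise, for a relaxation $\beta_k\in(0,2)$,
$$\alpha_k=\beta_k[\phi_k]_+/\pi_k,\qquad z^{k+1}=z^k-\alpha_kv^k/\gamma,\qquad w^{k+1}=w^k-\alpha_ku^k.$$
The projection is *exact* when $\beta_k=1$.

We always take $I_1=\{1,\dots,n\}$, so all stored pairs lie on their graphs. As in [7], $s(i,k)$ is the last iteration up to $k$ that processed $i$, and $l(i,k)=d(i,s(i,k))$. Write
$$r_k=\|p^k\|_\gamma,\qquad \tau_k=2/\beta_k-1.$$

**Lemma 1.** *If $0\in\mathcal S$, then*
$$r_k^2-r_{k+1}^2=\tau_k\alpha_k^2\pi_k+2\alpha_k\sum_{i\le n}\langle x_i^k,y_i^k\rangle,$$
*and every term on the right is nonnegative.*

*Proof.* By (2), the left side equals $2\alpha_k(\phi_k+\sum_i\langle x_i^k,y_i^k\rangle)-\alpha_k^2\pi_k$. Now use $\alpha_k\phi_k=\alpha_k^2\pi_k/\beta_k$. Monotonicity and $0\in T_i0$ give the signs. ∎

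### 2.3 Main Assumptions

Fix integers $m\ge2$, $1\le b\le m$ and $D\ge0$. Fix also $\gamma>0$, $\varepsilon\in(0,1)$, $0<\underline\rho\le\overline\rho$ and $0<\underline\beta\le1\le\overline\beta<2$. Put
$$P=m/b,\qquad \tau=2/\underline\beta-1.$$

**Assumption 1.** A run of the algorithm satisfies the following.

1. Each iteration $k\ge2$ processes at most $b$ blocks, with $k-d(i,k)\le D$.
2. Operator $n$ is processed at every iteration, without delay.
3. All stepsizes lie in $[\underline\rho,\overline\rho]$, and all relaxations lie in $[\underline\beta,\overline\beta]$.

The second condition follows the experiments of [7], where the last operator is trivial and always processed. Nothing is assumed about how the choices are made, so our bounds hold for every realization of a random rule and for choices made with hindsight.

## 3 The Hard Problems

Both families depend on a small parameter $\theta>0$. Each comes with a *reference stepsize*, a ratio $\nu(\rho)\in(0,1]$ that equals $1$ at that stepsize, and a unit $\alpha_*$ for the multipliers $\alpha_k$.

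**Problem F (forward steps).** All spaces are $\mathbb R^2$. With $\lambda=\exp(\theta^{-4})$, let
$$G_i=\lambda I,\quad T_i=(\theta/\overline\rho)J\quad(i\le m),\qquad T_n=0.$$
Start from a unit vector $z^1$ and $w^1=0$. The reference stepsize is $\overline\rho$, and
$$\nu(\rho)=\rho/\overline\rho,\qquad \alpha_*=\gamma\overline\rho/(m\lambda^2).$$

**Problem B (backward steps).** Let $\mathcal H_i=\mathbb R^2$ for $i\le m$, and let $\mathcal H_0=\{z\in(\mathbb R^2)^m:\sum_iz_i=0\}$. Write $Q$ for the orthogonal projector onto $\mathcal H_0$. With $\vartheta=\underline\rho\theta$, let
$$G_iz=\vartheta z_i,\quad T_i=(\vartheta J)^{-1}\quad(i\le m),\qquad T_n=\vartheta I.$$
Start from $z^1=0$ and $w_1^1=\dots=w_m^1$ with $\|w^1\|=1$. The reference stepsize is $\underline\rho$, and
$$\nu(\rho)=\underline\rho/\rho,\qquad \alpha_*=1/\underline\rho.$$

All these operators are linear and monotone. The right side of (1) is a nonzero multiple of $Jz$ in Problem F and of $(I-J)z$ in Problem B. Hence $\mathcal S=\{0\}$ in both cases.

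Problem F meets the forward stepsize condition of [7], since $\overline\rho\|T_i\|=\theta<1$. That condition places no restriction on $\|G_i\|$. Problem B shows that the slowdown also occurs when the $G_i$ have norm at most $1$.

## 4 Complexity Analysis

### 4.1 Main Result

The *length* of a run is the least $K$ with $r_{K+1}\le\varepsilon r_1$, or $\infty$ if there is none. Let $K_{\rm full}$ be the length of the run that always processes every operator, with the reference stepsize, exact projections and no delays.

**Theorem 1.** *For each of Problems F and B, as $\theta\to0$,*
$$K_{\rm full}=(2+o(1))\,\theta^{-2}\log(1/\varepsilon).$$
*Every run satisfying Assumption 1 has length at least $(\Gamma-o(1))K_{\rm full}$, where*
$$\Gamma=\max\Big\{P,\ \frac{P^3}{20\tau(P+D)}\Big\}.\tag{3}$$
*If $D=0$, $\tau\le P$, and the blocks always use the reference stepsize, the same holds with*
$$\Gamma=\frac{(P+\tau)^2}{4\tau}.\tag{4}$$
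*The terms $o(1)$ are uniform over the runs.*

We first outline the proof. Define the normalized step and the *age* of block $i$ by
$$h_k=\frac{\alpha_k}{\alpha_*},\qquad a_i^k=1-\nu(\rho)+\sum_{j=l(i,k)}^{k-1}h_j\ \ge0,$$
where $\rho$ is the stepsize that produced $(x_i^k,y_i^k)$. We will show that both problems obey
$$h_k=\beta_k\,[1-\bar a^k+e_k]_+,\qquad |e_k|\le\delta,\tag{5}$$
with $\delta=O(\theta)$, and
$$\log(r_k^2/r_{k+1}^2)=\theta^2\big(\tau_kh_k^2+O(\theta)\big).\tag{6}$$
A counting argument that uses only (5) then bounds the average of $\tau_kh_k^2$.

Constants in $O(\cdot)$ depend only on the quantities fixed in Section 2.3. We always take $\delta\le1/2$.

### 4.2 Preliminary Lemmas

**Lemma 2.** *If (5) holds at all iterations before $k$, then $h_j\le3$ for $j<k$, and $a_i^j\le3(m+D)$ for $j\le k$.*

*Proof.* The first bound follows from $\bar a^j\ge0$. A block that has just been processed therefore has age at most $1+3D$. Otherwise its age grows only when $h_j>0$. This requires $\bar a^j<3/2$, so the new age is at most $3m/2+3\le3m$. ∎

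Let
$$c_i^k=\sum_{j=s(i,k)}^{k-1}h_j\le a_i^k$$
be the normalized distance travelled since block $i$ was last processed. When $h_k>0$, (5) gives $\bar a^k=1+e_k-h_k/\beta_k$. Consequently, at every iteration satisfying (5),
$$2\bar c^kh_k+h_k^2\le2(1+\delta)h_k-\tau_kh_k^2.\tag{7}$$

**Lemma 3.** *Under Assumption 1, the sum of $h_k$ over any $d$ consecutive iterations satisfying (5) is at most $3(1+d/P)$.*

*Proof.* Call the sum $t$. Suppose block $i$ is processed $N_i$ times after the first of these iterations. This divides the distance $t$ into $N_i+1$ pieces. A piece of length $t'$ contributes at least $t'^2$ to $\sum_k(2c_i^kh_k+h_k^2)$, so that sum is at least $t^2/(N_i+1)$.

Average over $i$, using convexity and $\bar N\le d/P$. By (7),
$$\frac{t^2}{1+d/P}\le2(1+\delta)t\le3t.\qquad∎$$

### 4.3 Three Technical Lemmas

The first lemma is the counting argument.

**Lemma 4.** *Suppose Assumption 1 holds and (5) holds for $k\le K$. With $\Gamma$ as in the corresponding case of Theorem 1,*
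$$E:=\frac1K\sum_{k\le K}\tau_kh_k^2\le\frac1\Gamma+O(\eta),\qquad \eta:=\delta+\frac1K.$$

*Proof.* Let $H=K^{-1}\sum_{k\le K}h_k$. With sums over $I_{k+1}$ restricted to blocks, define $g_k$ and $\omega\ge0$ by
$$g_k=\frac1m\sum_{i\in I_{k+1}}(c_i^k+h_k),\qquad P\omega^2=\frac1{mK}\sum_{k<K}\sum_{i\in I_{k+1}}(c_i^k+h_k)^2.$$
These quantities are bounded by Lemma 2. Each inner sum has at most $b$ terms, so
$$\sum_{k<K}g_k^2\le K\omega^2.\tag{8}$$

*Part 1. The first moment.* We have $\bar c^1=0$ and $\bar c^{k+1}=\bar c^k+h_k-g_k$. Summing, and applying Cauchy–Schwarz with (8), gives
$$H\le\omega+O(\eta).\tag{9}$$

*Part 2. The second moment.* The average of $(c_i^k)^2$ starts at zero and stays nonnegative. Step $k$ increases it by $2\bar c^kh_k+h_k^2$, while the processing of blocks removes $KP\omega^2$ in total. By (7) and (9),
$$P\omega^2+E\le2H+O(\eta)\le2\omega+O(\eta).\tag{10}$$

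*Part 3. The effect of projecting at every iteration.* Let $\sigma$ be an upper bound on all $a_i^k-c_i^k$. Put
$$\xi_k=[1-\bar a^k+e_k]_+,\qquad \chi_k=[1-\beta_k]_+,$$
so that $h_k=\beta_k\xi_k$ and $1-\chi_k\ge\underline\beta$.

Processing block $i$ at iteration $k+1$ lowers its age by at most $c_i^k+h_k+\sigma$. Thus $\bar a^{k+1}\ge\bar a^k+h_k-g_k-\sigma/P$, and
$$\xi_{k+1}\le\chi_k\xi_k+(g_k+2\delta)+\sigma/P.$$
For nonnegative numbers, $\xi\le A+B$ implies $\xi^2\le A^2+2B\xi$. Combining this with convexity of the square, using the weights $\chi_k$ and $1-\chi_k$, gives
$$\xi_{k+1}^2\le\chi_k\xi_k^2+\frac{(g_k+2\delta)^2}{\underline\beta}+\frac{2\sigma h_{k+1}}{P\underline\beta}.$$
Sum over $k<K$ and use (8):
$$\frac1K\sum_{k\le K}(1-\chi_k)\xi_k^2\le\frac{\omega^2+2\sigma H/P}{\underline\beta}+O(\eta).$$
Moreover, $\tau_kh_k^2=\beta_k(2-\beta_k)\xi_k^2\le(2-\underline\beta)(1-\chi_k)\xi_k^2$. With (9), we obtain
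$$E\le\tau(\omega^2+2\sigma\omega/P)+O(\eta).\tag{11}$$

*Part 4. Combining the estimates.* Inequality (10) gives $E\le1/P+O(\eta)$ and $\omega\le2/P+O(\eta)$. By Lemma 3 we may take $\sigma=1+3(1+D/P)$. Then (11) yields
$$E\le\frac{4\tau(1+\sigma)}{P^2}+O(\eta)\le\frac{20\tau(P+D)}{P^3}+O(\eta),$$
which proves the case (3).

In the case (4) we may take $\sigma=0$, so
$$E\le\min\{\tau\omega^2,\ 2\omega-P\omega^2\}+O(\eta).$$
The two expressions agree at $\omega_0=2/(P+\tau)$. The first is increasing, and the second is decreasing beyond $\omega_0$ because $\omega_0\ge1/P$. Their minimum is therefore at most $\tau\omega_0^2=1/\Gamma$. ∎

The remaining two lemmas verify (5) and (6). Both are proved by induction on $k$. In the inductive step, Lemma 2 bounds the ages through iteration $k$ and the steps before it, and Lemma 1 bounds the iterates. The resulting constants do not depend on $k$.

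**Lemma 5.** *Consider Problem F under Assumption 1, with $\theta$ sufficiently small. If $k\le\theta^{-3}$ and $r_k>\varepsilon r_1$, then $\pi_k>0$, and (5) and (6) hold with $\delta=O(\theta)$.*

*Proof.* For the blocks, put $X_i=x_i/\lambda$, $W_i=\lambda w_i$ and $U_i=u_i/\lambda$. Since $y_n^j=0$ and $x_n^j=z^j-\rho_n^j\sum_iW_i^j$, the iteration reads
$$X_i^j=(I-\nu\theta J)z^l+\rho W_i^l/\lambda^2,\qquad U_i^j=X_i^j-z^j+\rho_n^j\sum_{i'}W_{i'}^j,$$
$$z^{j+1}=z^j-\theta h_jJ\bar X^j,\qquad W^{j+1}=W^j-(\gamma\overline\rho/m)h_jU^j.$$
Here $l=l(i,j)$, $\rho$ is the corresponding stepsize, and $\nu=\nu(\rho)$.

Since $\|z^j\|\le1$ and the earlier steps are bounded, these recursions give $\|W^j\|,\|U^j\|\le C_0^j$ for $j\le k$, with $C_0$ independent of $\theta$. By the choice of $\lambda$,
$$\|W^j\|/\lambda\le\theta^2,\qquad \|U^j\|/\lambda\le\theta^2.\tag{12}$$

The $X_i^j$ are therefore bounded, so $z^{j+1}-z^j=O(\theta h_j)$. Because the ages are bounded, $X_i^j=z^j+O(\theta)$. Substituting this into the recursion for $z$ gives, for $l=l(i,k)$,
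$$z^l=z^k+\theta\Big(\sum_{j=l}^{k-1}h_j\Big)Jz^k+O(\theta^2).$$
Hence
$$X_i^k=z^k-\theta(1-a_i^k)Jz^k+O(\theta^2).$$

Now $v^k=\lambda^2(\theta m/\overline\rho)J\bar X^k$, and every $\langle x_i^k,y_i^k\rangle$ vanishes. By (2) and (12),
$$\phi_k=\frac{\lambda^2\theta^2m}{\overline\rho}\big((1-\bar a^k)\|z^k\|^2+O(\theta)\big),\qquad
\pi_k=\frac{\lambda^4\theta^2m^2}{\gamma\overline\rho^2}\big(\|z^k\|^2+O(\theta)\big).$$
Also $r_k^2=\gamma\|z^k\|^2+O(\theta^4)$, so $\|z^k\|$ is bounded away from zero. Dividing gives (5). Finally, $\alpha_k^2\pi_k=\theta^2h_k^2r_k^2(1+O(\theta))$, and Lemma 1 gives (6). ∎

When $\gamma\overline\rho^2\le1$, the much smaller value $\lambda=\theta^{-5}$ suffices. In that case $h_j\le\overline\beta(1+\delta)\le2$ for small $\theta$. The recursion for $W$ is then a nonexpansive linear map plus the forcing term $-(\gamma\overline\rho/m)h_j(X_i^j-z^j)_i=O(\theta)$. Thus $W^j$ and $U^j$ are $O(\theta^{-2})$, and (12) still holds.

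**Lemma 6.** *The conclusions of Lemma 5 also hold for Problem B. Moreover, $\pi_k=\vartheta^2r_k^2(1+O(\theta))$.*

*Proof.* Write $y=(y_1,\dots,y_m)$ and let $J$ act blockwise. The backward steps give $x_i^j=\vartheta Jy_i^j$, $y_n^j=\vartheta x_n^j$, and
$$y_i^j=w_i^l+\nu\theta(z_i^l-Jw_i^l)+O(\theta^2),\qquad x_n^j=z^j+O(\theta).$$
Furthermore, $u^j=\vartheta(Jy^j-x_n^j)$ and $v^j=\vartheta(Qy^j+x_n^j)$. Therefore
$$z^{j+1}=z^j-\theta h_j(Qy^j+x_n^j)/\gamma,\qquad w^{j+1}=w^j-\theta h_j(Jy^j-x_n^j).$$
Thus $p^{j+1}-p^j=O(\theta h_j)$, and the age bound gives $y^j=w^j+O(\theta)$.

We next show that no rule can drive the blocks apart. Put $f^j=(z^j,Qw^j)$, and identify $\mathbb R^2$ with $\mathbb C$ and $J$ with the imaginary unit. Then
$$f^{j+1}=(I-\theta h_jM)f^j+O(\theta^2h_j),\qquad M(z,q)=\big((z+q)/\gamma,\ Jq-z\big).$$
In the $\gamma$-weighted inner product, $\operatorname{Re}\langle M(z,q),(z,q)\rangle=\|z\|^2$. No eigenvector has $z=0$, since the first component would then force $q=0$. All eigenvalues of $M$ therefore have positive real part.

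By Lyapunov's theorem, there are a norm and a constant $c>0$ such that $\|I-tM\|\le1-ct$ for all small $t\ge0$. In this norm,
$$\|f^{j+1}\|\le(1-c\theta h_j)\|f^j\|+C\theta^2h_j.$$
Since $f^1=0$, it follows that $\|f^j\|\le C\theta/c$ for $j\le k$.

Consequently $z^j$, $x_n^j$, $Qw^j$ and $Qy^j$ are all $O(\theta)$. In particular,
$$\|w_i^k\|^2=r_k^2/m+O(\theta),\qquad w^{j+1}=w^j-\theta h_jJw^j+O(\theta^2h_j).$$
Summing the last relation from $l(i,k)$ to $k-1$ gives
$$y_i^k=w_i^k-\theta(1-a_i^k)Jw_i^k+O(\theta^2).$$

In (2), the terms $\langle z^k,v^k\rangle$, $\vartheta\langle w^k,x_n^k\rangle=\vartheta\langle Qw^k,x_n^k\rangle$ and $\langle x_n^k,y_n^k\rangle$ are all $O(\theta^3)$. The products $\langle x_i^k,y_i^k\rangle$ vanish for the blocks. Hence
$$\phi_k=\vartheta\langle w^k,Jy^k\rangle+O(\theta^3)=\vartheta\theta\big((1-\bar a^k)r_k^2+O(\theta)\big),\qquad \pi_k=\vartheta^2\big(r_k^2+O(\theta)\big).$$
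Dividing gives (5), and Lemma 1 gives (6). ∎

### 4.4 Proof of Theorem 1

In the run defining $K_{\rm full}$, all ages are zero. Lemmas 5 and 6, applied with $b=m$, give $\tau_kh_k^2=1+O(\theta)$. Summing (6) proves the formula for $K_{\rm full}$.

Now take any run satisfying Assumption 1, and let $K$ be its length. If $K>\theta^{-3}$, the claim holds for small $\theta$. Otherwise (5) and (6) hold for all $k\le K$, and
$$2\log(1/\varepsilon)\le\theta^2K\big(E+O(\theta)\big).$$
Since $E$ is bounded, $1/K=O(\theta^2)$. Lemma 4 then gives $E\le1/\Gamma+O(\theta)$, which proves the theorem. ∎

## 5 Extensions

### 5.1 Sharpness, and the Value of Outdated Information

Assume that $P$ is an integer, and divide the blocks into $P$ groups of size $b$. *Cyclic order* processes these groups in turn, without delays.

**Theorem 2.** *Consider Problem F or B with the reference stepsize, and let $\theta\to0$.*

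1. *Cyclic order with $\beta_k\equiv\underline\beta$ has length at most $\big((P+\tau)^2/(4\tau)+o(1)\big)K_{\rm full}$.*
2. *Some run satisfying Assumption 1, with exact projections, has length at most $C\big(P+P^3/(P+D)\big)K_{\rm full}$ for small $\theta$. Here $C$ is an absolute constant.*

*Proof.* By (6), it suffices to bound $E$ from below over the first $K$ iterations, for $K$ of order $\theta^{-2}$, as long as $r_K>\varepsilon r_1$.

*Part 1.* At any iteration, the groups were last processed $0,1,\dots,P-1$ iterations earlier, with the convention $h_j=0$ for $j\le0$. Hence
$$\sum_{k\le K}\bar a^k\le\frac{P-1}{2}\sum_{k\le K}h_k.$$
By (5), $h_k/\underline\beta\ge1-\delta-\bar a^k$. Summing gives $H\ge2(1-\delta)/(P+\tau)$. The claim follows from $E\ge\tau H^2$.

*Part 2.* If $P=1$ or $D<150P$, apply Part 1 with $\underline\beta=1$. Otherwise let
$$q=\min\{P-1,\lfloor D/(150P)\rfloor\},$$
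and repeat the following period of $q+2$ iterations.

- (i) Process group 1 from the outdated iterate $\max\{1,k-D\}$.
- (ii) Process the next $q$ groups among $2,\dots,P$ in cyclic order, without delay.
- (iii) Process group 1 without delay.

Each of the groups $2,\dots,P$ is processed at least once in any $3P$ iterations. By Lemma 3, its age never exceeds $12$.

At an iteration of type (iii), (5) gives $\bar a^k+h_k\ge1-\delta$. The $3P$ iterations ending there must therefore cover a distance of at least $1/2$. Any $5P$ consecutive iterations contain such a stretch. Thus $H\ge1/(10P)-O(1/K)$, and any $D$ consecutive iterations cover at least $15q$.

Consider a period that begins after iteration $D$. Just before it, the sum of the group ages is at least $P(1-\delta)$, and group 1 has age at most $3/2$. Iteration (i) raises that age to at least $15q$. The iterations (ii) remove at most $12q$ in total. For small $\delta$, the sum therefore remains at least
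$$P(1-\delta)+3q-\tfrac32\ge P(1+\delta).$$
By (5), the iterate does not move until (iii).

Thus at most $K/q+O(1)$ steps are nonzero. Cauchy–Schwarz gives $E\ge q/(100P^2)-O(1/K)$. Since $q\ge\min\{P/2,D/(300P)\}$, the claim follows. ∎

A slowdown of $P$ means that the run evaluates as many blocks as full processing does. On these problems, cyclic order reaches this level with the relaxation $2/(P+1)$. With exact projections, a slowdown of $O(P)$ is possible if and only if $D=\Omega(P^2)$, as $P$ grows.

### 5.2 Cyclic Order is Worst-Case Optimal

**Theorem 3.** *Use backward steps and no delays, with $\gamma$, all stepsizes and all relaxations equal to $1$. Let $P$ be an integer. Consider the problems (1) satisfying $\sum_{i\le m}\|G_iz\|^2\le\|z\|^2$ for all $z$, and $\operatorname{dist}(p^1,\mathcal S)\le R$.*

1. *On every such problem, cyclic order gives $\min_{k\le K}\pi_k\le8(P+1)^2R^2/K$.*
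2. *For every $K$ that is sufficiently large in terms of $m$, there is such a problem on which every run satisfying Assumption 1 has $\min_{k\le K}\pi_k\ge(P+1)^2R^2/(12K)$.*

*Proof.* Part 1 quantifies the usual convergence argument of [2, 4]. For $i\le n$, put $A_i=G_iz^k-x_i^k$ and $B_i=y_i^k-w_i^k$. Also put $t_k=\|p^{k+1}-p^k\|$, with $t_j=0$ for $j\le0$.

Since $u_i^k=G_iA_n-A_i$ and $v^k=\sum_{i\le n}G_i^*B_i$, we have $\pi_k\le2(\|A\|^2+\|B\|^2)$. Therefore
$$t_k\sqrt{\pi_k}\ge\phi_k=\langle A,B\rangle\ge\frac{\pi_k}{4}-\frac{\|A-B\|^2}{2}.$$
Using $t_k\sqrt{\pi_k}\le\pi_k/8+2t_k^2$, we obtain $\pi_k\le16t_k^2+4\|A-B\|^2$.

The backward step gives $A_n=B_n$ and
$$A_i-B_i=G_i(z^k-z^l)+w_i^k-w_i^l,\qquad l=l(i,k)\ge k-P+1.$$
Hence $\|A-B\|^2\le2(P-1)\sum_{j=k-P+1}^{k-1}t_j^2$. Exact projections onto halfspaces containing $\mathcal S$ satisfy $\sum_kt_k^2\le R^2$. It follows that
$$\sum_k\pi_k\le\big(16+8(P-1)^2\big)R^2\le8(P+1)^2R^2.$$

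For Part 2, scale so that $R=1$. Take Problem B with $\theta^2=(P+1)^2/(4K)$ and $\varepsilon=0.6$. Since $2\log(1/0.6)>1$, Theorem 1 shows that every run has length greater than $K$ when $K$ is large. Lemma 6 then gives, for all $k\le K$,
$$\pi_k\ge(0.36-o(1))\,\theta^2\ge\frac{(P+1)^2}{12K}.\qquad∎$$

### 5.3 Block Selection Does Not Provide Variance Reduction

The experiments in [7] divide a smooth loss into blocks, as incremental gradient methods do. For $m$ functions that are $L$-smooth and $\mu$-strongly convex, SAGA [3] needs $O((m+L/\mu)\log(1/\varepsilon))$ gradient evaluations to reach expected accuracy $\varepsilon$. The next result shows that projective splitting can require the product of $m$ and $L/\mu$ instead of their sum.

On $\mathbb R^2$, let $0<\mu\le L$, let $\lambda>0$ be arbitrary, and take
$$T_i=\operatorname{diag}(\mu,L),\quad G_i=\lambda I\quad(i\le m),\qquad T_n=0,\qquad z^1=(1,0),\quad w^1=0.$$
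Each block is the gradient of an $L$-smooth, $\mu$-strongly convex quadratic.

**Theorem 4.** *Process the blocks by forward steps with stepsizes in $(0,1/L]$. After the first iteration, allow arbitrary sets $I_k$ and arbitrary delays, and allow any relaxations in $(0,2)$. The number $N$ of block evaluations needed to reach $\|z^k\|\le1/2$ satisfies*
$$N\ge\frac{m}{8\mu/L+4\gamma/(L\lambda)^2}.$$
*In particular, $N\ge mL/(12\mu)$ if $G_i=I$ and $\gamma\le\mu L$. For any other $\gamma$, the same bound holds once $\lambda^2\ge\gamma/(\mu L)$.*

*Proof.* All second coordinates remain zero, so we treat the variables as scalars. Put
$$\ell=\frac{2\mu}{L}+\frac{\gamma}{(L\lambda)^2},\qquad X_i^k=\frac{x_i^k}{\lambda}.$$
Since $N\ge m$, we may assume $\ell<1/4$. Let $K$ be the first index with $z^{K+1}\le1/2$. If there is none, there is nothing to prove.

We show by induction that $z^1\ge\dots\ge z^k$ and $\|w^k\|^2\le\gamma\ell$ for $k\le K$. Suppose this holds through $k$. With $l=l(i,k)$, the arithmetic-geometric mean inequality gives
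$$X_i^k\ge z^l-\frac\mu L-\frac{\sqrt{\gamma\ell}}{L\lambda}\ge z^l-\ell\ge z^{s(i,k)}-\ell.\tag{13}$$
Thus $\bar X^k>0$, the algorithm does not stop, and
$$z^k-z^{k+1}=\alpha_km\mu\lambda^2\bar X^k/\gamma\ge0.$$
By Lemma 1 and convexity,
$$r_k^2-r_{k+1}^2\ge2\alpha_km\mu\lambda^2(\bar X^k)^2=2\gamma\bar X^k(z^k-z^{k+1}).$$
Rearranging and summing yields
$$\|w^{k+1}\|^2\le2\gamma\sum_{j\le k}\int_{z^{j+1}}^{z^j}(\zeta-\bar X^j)\,d\zeta.\tag{14}$$
By (13), each integrand is at most $\ell$. For $k<K$ the intervals have total length at most $1/2$, which completes the induction.

Decrease $\beta_K$, if necessary, so that $z^{K+1}=1/2$. This leaves the number of evaluations unchanged, and (14) remains valid.

If block $i$ is processed $N_i$ times through iteration $K$, these evaluations divide $[1/2,1]$ into $N_i$ intervals. On an interval of length $t$, (13) bounds the integral of $\zeta-X_i$ by $\ell t-t^2/2$. The integral over $[1/2,1]$ is therefore at most $\ell/2-1/(8N_i)$.

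By (14), the average of these integrals over the blocks is nonnegative. Hence
$$\frac mN\le\frac1m\sum_{i\le m}\frac1{N_i}\le4\ell.\qquad∎$$

For $G_i=I$ the bound weakens as $\gamma$ grows beyond $\mu L$. We do not determine the best rule in that range.
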